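\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red, urlcolor=blue]{hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, right=3.5cm, left=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\keg}{\kappa_{\mathrm{eg}}}
\newcommand{\xs}{x^{\star}}

\begin{document}

\title[Superlinear Convergence of Zeroth-Order Proximal Newton Methods]{A Short Proof of Superlinear Convergence for Zeroth-Order Proximal Newton-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65K10, 90C30, 90C53, 90C56}
\keywords{Derivative-free optimization, Proximal Newton-type method, Dennis--Mor\'e condition, Superlinear convergence}

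\begin{abstract}
We give a short, self-contained proof of the theorem of Liu and Fan that their zeroth-order proximal Newton-type method converges R-superlinearly under the Dennis--Mor\'e condition. A single number, the error of the approximate Hessian along the step, controls both the line search and the distance to the minimizer. Its boundedness gives global convergence. Convergence makes it tend to zero, and this gives unit steps and the rate. No comparison with the exact proximal Newton method is needed. The proof yields a sharper error recursion, and shows that R-superlinear convergence does not require the original lower bound on the relaxation parameter of the line search.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many models in learning and imaging combine a loss that can only be evaluated with a regularizer that is known explicitly. They lead to the problem
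\begin{equation}\label{problem}
	\min_{x\in\mathbb{R}^n} F(x)=f(x)+h(x),
\end{equation}
in which $f:\mathbb{R}^n\to\mathbb{R}$ is smooth but its derivatives are unavailable, and $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is convex and may be nonsmooth.

Several recent methods for~\eqref{problem} replace the derivatives of $f$ by finite differences. Doikov and Grapiglia~\cite{DG} did so in a cubically regularized Newton method with lazy Hessian updates. Lapucci et al.~\cite{LST} studied a proximal gradient method whose difference parameter is chosen adaptively. Liu and Fan~\cite{LF} introduced the proximal Newton-type framework ZOPN, which allows general gradient and Hessian estimates and uses a relaxed Armijo rule (cf.~\cite{BBN}). Their main local result~\cite[Theorem~4.4]{LF} is an explicit error recursion under the Dennis--Mor\'e condition, from which R-superlinear convergence follows.

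The proof in~\cite{LF} follows the route that Lee et al.~\cite{LSS} took for exact gradients. One analysis of the line search gives global convergence, and a second shows that unit steps are eventually accepted. A perturbation lemma then compares the computed direction with the exact proximal Newton direction, for which quadratic convergence is quoted from~\cite{LSS}. We know of no other proof of this theorem.

A more direct way to obtain a rate is to estimate the optimality residual at the new point. This idea is due to Dennis and Mor\'e~\cite{DM}. It was carried over to variational inequalities and generalized equations by Bonnans~\cite{Bonnans}, Dontchev~\cite{Dontchev}, and Cibulka et al.~\cite[Theorem~6.3]{CDK}. These results concern full steps and iterates already near the solution, and the last of them asks the inexactness to be of smaller order than the step. None of this is assumed for ZOPN. Lee and Wright~\cite{LW} obtained unit steps and superlinear rates even at degenerate solutions, using exact gradients and a different line search.

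\medskip
\paragraph{\textbf{Contributions}}
We reprove~\cite[Theorem~4.4]{LF} under its original hypotheses, including its explicit inequality. The complexity bounds of~\cite{LF} and its study of particular estimators are separate results, which we neither use nor revisit.

First, we reduce the analysis to two elementary inequalities involving one number $\delta_k$, defined in~\eqref{eq:delta}. One says that a step size $t$ is accepted when $t\delta_k$ is below a fixed threshold. The other is the residual estimate of Dennis and Mor\'e, written so that it holds at every iteration. Both are proved in Section~\ref{sec:framework}. Jiang and Mokhtari~\cite{JM} have used a related bound on the step size in terms of a directional model error, for the line search of a quasi-Newton extragradient method.

Second, we apply this pair of inequalities twice. In Section~\ref{sec:global} we know only that $\delta_k$ is bounded, and we obtain convergence. In Section~\ref{sec:local} we know that $\delta_k\to0$, and we obtain the theorem. The second line search analysis, the perturbation lemma and the quoted theorem on the exact method all become unnecessary.

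Third, the argument gives somewhat more than the original statement. Our recursion has no factors $\sqrt2$ and no separate quadratic term, and it can hold with equality. Moreover, R-superlinear convergence persists for every positive value of the relaxation parameter; see Section~\ref{subsec:c2}.

\medskip
\paragraph{\textbf{Notations and assumptions}}
We keep the notation of~\cite{LF}. Thus $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\partial$ is the convex subdifferential. A positive sequence $\{w_k\}$ converges Q-superlinearly to $0$ if $w_{k+1}/w_k\to0$. A sequence $\{x_k\}$ converges R-superlinearly to $x$ if $\|x_k-x\|\le w_k$ for some such $\{w_k\}$.

The following assumption is equivalent to Assumptions~1.1 and~1.2 of~\cite{LF} taken together.

\begin{assumption}\label{as:problem}
	The function $h$ is proper, closed and convex. The function $f$ is twice continuously differentiable, $\mu I\preceq\nabla^2f\preceq L_fI$ with $\mu>0$, and $\nabla^2f$ is $L_H$-Lipschitz continuous.
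\end{assumption}

Then $F$ is $\mu$-strongly convex, $\partial F=\nabla f+\partial h$, and $F$ has a unique minimizer $\xs$. Since $0\in\partial F(\xs)$, strong convexity gives $\mu\|y-\xs\|^2\le v^{\top}(y-\xs)$ for $v\in\partial F(y)$. Hence
\begin{equation}\label{eq:strong}
	\mu\|y-\xs\|\le\|v\|\quad\text{whenever } v\in\partial F(y).
\end{equation}
Apart from these basic facts on convex functions, we use only Taylor's formula. The error of the $k$-th iterate is written $\varepsilon_k:=\|x_k-\xs\|$.

\section{The Zeroth-Order Proximal Newton-Type Framework}\label{sec:framework}

This section recalls ZOPN and proves the two inequalities. As in~\cite[Section~4]{LF}, subproblems are solved exactly and backtracking starts from the unit step.

Iteration $k$ uses a sampling radius $\Delta_k>0$, a gradient estimate $g_k$ and a symmetric Hessian estimate $H_k$. They are subject to the three conditions of~\cite[Section~2]{LF}.

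\begin{assumption}\label{as:g}
	There is $\keg>0$ such that $\|g_k-\nabla f(x_k)\|\le\keg\Delta_k$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:H}
	There are $\bar\kappa\ge\underline{\kappa}>0$ such that $\underline{\kappa}I\preceq H_k\preceq\bar\kappa I$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:DM}
	The Dennis--Mor\'e condition holds, that is,
	\begin{equation*}
		\varrho_k:=\frac{\|(H_k-\nabla^2f(\xs))(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|}\to0.
	\end{equation*}
\end{assumption}

Given $x_k\in\operatorname{dom}h$, the direction $d_k$ minimizes $g_k^{\top}d+\frac12d^{\top}H_kd+h(x_k+d)$ over $d\in\mathbb{R}^n$. Equivalently,
\begin{equation}\label{eq:opt}
	-g_k-H_kd_k\in\partial h(x_k+d_k).
\end{equation}
Fix $c_1\in(0,1/2)$ and $c_2>0$, and put $\Phi_k:=g_k^{\top}d_k+h(x_k+d_k)-h(x_k)$. A step size $t\in(0,1]$ is \emph{accepted} if
\begin{equation}\label{eq:armijo}
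	F(x_k+td_k)-F(x_k)\le c_1t\Phi_k+nc_2\Delta_k^2.
\end{equation}
The next iterate is $x_{k+1}=x_k+t_kd_k$, where $t_k$ is found by backtracking; see Algorithm~\ref{alg}. The results are asymptotic, so we consider a run that does not stop. In particular, $d_k\ne0$ for all $k$.

The quantity behind our proof is
\begin{equation}\label{eq:delta}
	\delta_k:=\max_{0\le s\le1}\frac{\|(\nabla^2f(x_k+sd_k)-H_k)d_k\|}{\|d_k\|}.
\end{equation}
Clearly $\delta_k\le L_f+\bar\kappa$. The first lemma shows how $\delta_k$ governs the line search. Throughout, we set
\begin{equation*}
	\sigma:=\left(\tfrac12-c_1\right)\underline{\kappa}>0.
\end{equation*}

\begin{lemma}\label{lem:step}
	Let Assumptions~\ref{as:problem}, \ref{as:g} and~\ref{as:H} hold. Then $\Phi_k\le-d_k^{\top}H_kd_k$, and every $t\in(0,1]$ with $t\delta_k\le\sigma$ satisfies
	\begin{equation}\label{eq:step}
		F(x_k+td_k)-F(x_k)-c_1t\Phi_k
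		\le t\left(\keg\Delta_k\|d_k\|-\frac{\sigma}{2}\|d_k\|^2\right)
		\le\frac{t\keg^2}{2\sigma}\Delta_k^2.
	\end{equation}
\end{lemma}

\begin{proof}
	By~\eqref{eq:opt}, $h(x_k)\ge h(x_k+d_k)+(g_k+H_kd_k)^{\top}d_k$, which is the first claim. Taylor's formula for $f$, the convexity of $h$ and Assumption~\ref{as:g} give
	\begin{align*}
		F(x_k+td_k)-F(x_k)
		&\le t\Phi_k+t\keg\Delta_k\|d_k\|+\frac{t^2}{2}\left(d_k^{\top}H_kd_k+\delta_k\|d_k\|^2\right)\\
		&\le t\left(\Phi_k+\keg\Delta_k\|d_k\|+\frac12d_k^{\top}H_kd_k+\frac{\sigma}{2}\|d_k\|^2\right),
	\end{align*}
	where the second line uses $t\le1$ and $t\delta_k\le\sigma$. By the first claim,
	\begin{equation*}
		(1-c_1)\Phi_k+\tfrac12d_k^{\top}H_kd_k\le-\left(\tfrac12-c_1\right)d_k^{\top}H_kd_k\le-\sigma\|d_k\|^2.
	\end{equation*}
	This proves the left inequality in~\eqref{eq:step}. The right one is $ab-\sigma b^2/2\le a^2/(2\sigma)$.
\end{proof}

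The second lemma shows that the same number governs the error after a full step.

\begin{lemma}\label{lem:error}
	Let Assumptions~\ref{as:problem}, \ref{as:g} and~\ref{as:H} hold. Then
	\begin{equation}\label{eq:error}
		\mu\|x_k+d_k-\xs\|\le\keg\Delta_k+\delta_k\|d_k\|.
	\end{equation}
\end{lemma}

\begin{proof}
	By~\eqref{eq:opt}, the set $\partial F(x_k+d_k)$ contains the vector
	\begin{equation*}
		\nabla f(x_k+d_k)-g_k-H_kd_k=\nabla f(x_k)-g_k+\int_0^1\left(\nabla^2f(x_k+sd_k)-H_k\right)d_k\,\mathrm{d}s.
	\end{equation*}
	Its norm is at most $\keg\Delta_k+\delta_k\|d_k\|$. Now apply~\eqref{eq:strong}.
\end{proof}

For reference, the complete iteration is displayed below.

\begin{algorithm}[H]
	\renewcommand{\algorithmicrequire}{\textbf{Input:}}
	\caption{ZOPN~\cite{LF} with exact subproblems and unit initial step size}\label{alg}
	\begin{algorithmic}[1]
		\REQUIRE $x_0\in\operatorname{dom}h$, $\epsilon\ge0$, $c_1\in(0,1/2)$, $c_2>0$, $\beta\in(0,1)$.
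		\FOR{$k=0,1,\dots$}
		\STATE Choose $\Delta_k>0$ and form the estimates $g_k$ and $H_k$.
		\STATE Find $d_k$ from~\eqref{eq:opt}, and stop if $\|d_k\|\le\epsilon$.
		\STATE Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying~\eqref{eq:armijo}.
		\STATE Set $x_{k+1}=x_k+t_kd_k$.
		\ENDFOR
	\end{algorithmic}
\end{algorithm}

\section{Global Convergence of Algorithm~\ref{alg}}\label{sec:global}

We first apply the two lemmas with the crude bound $\delta_k\le L_f+\bar\kappa$.

\begin{lemma}\label{lem:global}
	Let Assumptions~\ref{as:problem}, \ref{as:g} and~\ref{as:H} hold, and let $\sum_k\Delta_k^2<\infty$. Then every line search terminates, $d_k\to0$, and $x_k\to\xs$.
\end{lemma}

\begin{proof}
	Put $\hat t:=\min\{\sigma/(L_f+\bar\kappa),\,2\sigma nc_2/\keg^2\}\in(0,1)$. By Lemma~\ref{lem:step}, every $t\in(0,\hat t\,]$ is accepted, so $t_k\ge\beta\hat t$. Since $\Phi_k\le-\underline{\kappa}\|d_k\|^2$, summing~\eqref{eq:armijo} with $t=t_k$ gives
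	\begin{equation*}
		c_1\beta\hat t\,\underline{\kappa}\sum_{k=0}^{\infty}\|d_k\|^2\le F(x_0)-F(\xs)+nc_2\sum_{k=0}^{\infty}\Delta_k^2<\infty.
	\end{equation*}
	Hence $d_k\to0$. The right-hand side of~\eqref{eq:error} therefore tends to zero, and $x_k\to\xs$.
\end{proof}

\section{Local Superlinear Convergence of Algorithm~\ref{alg}}\label{sec:local}

Now that the iterates are known to converge, the Dennis--Mor\'e condition forces $\delta_k\to0$, and we apply the same two lemmas again.

\subsection{The theorem of Liu and Fan}\label{subsec:main}

The hypotheses below are those of~\cite[Theorem~4.4]{LF}. Its conclusions are~\eqref{eq:LF} and the final assertion.

\begin{theorem}\label{thm:main}
	Let Assumptions~\ref{as:problem} and~\ref{as:g}--\ref{as:DM} hold, let $\sum_k\Delta_k^2<\infty$, and let
	\begin{equation}\label{eq:c2}
		c_2\ge\frac{\keg^2}{n\underline{\kappa}(1-2c_1)}.
	\end{equation}
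	Then $\eta_k:=\varrho_k+L_H\|d_k\|\to0$, and for all large $k$ we have $t_k=1$ and
	\begin{equation}\label{eq:rate}
		\varepsilon_{k+1}\le\frac{\keg\Delta_k+\eta_k\varepsilon_k}{\mu-\eta_k}.
	\end{equation}
	In particular, for all large $k$,
	\begin{equation}\label{eq:LF}
		\varepsilon_{k+1}\le\frac{\sqrt2\keg}{\mu-\sqrt2\varrho_k}\Delta_k
		+\frac{\sqrt2(L_H\|d_k\|+\varrho_k)}{\mu-\sqrt2\varrho_k}\varepsilon_k
		+\frac{L_H}{2\mu}\left(1+\frac{\sqrt2\varrho_k}{\mu-\sqrt2\varrho_k}\right)\varepsilon_k^2.
	\end{equation}
	If moreover $\Delta_k\to0$ Q-superlinearly, then $x_k\to\xs$ R-superlinearly.
\end{theorem}

\begin{proof}
	Add and subtract $\nabla^2f(\xs)$ in~\eqref{eq:delta}. Since $x_{k+1}-x_k$ is a positive multiple of $d_k$, this gives
	\begin{equation}\label{eq:deltasmall}
		\delta_k\le\varrho_k+\max_{0\le s\le1}\|\nabla^2f(x_k+sd_k)-\nabla^2f(\xs)\|
		\le\varrho_k+L_H\left(\varepsilon_k+\|x_k+d_k-\xs\|\right).
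	\end{equation}
	By Lemma~\ref{lem:global} and Assumption~\ref{as:DM}, both $\delta_k$ and $\eta_k$ tend to zero. From now on, let $k$ be so large that $\delta_k\le\sigma$ and $\eta_k\le\mu/4$.

	Condition~\eqref{eq:c2} says exactly that $\keg^2/(2\sigma)\le nc_2$. Hence~\eqref{eq:step} with $t=1$ shows that $t_k=1$. Using~\eqref{eq:error}, then~\eqref{eq:deltasmall}, and then $\|d_k\|\le\varepsilon_k+\varepsilon_{k+1}$, we obtain
	\begin{equation*}
		\mu\varepsilon_{k+1}\le\keg\Delta_k+\varrho_k\|d_k\|+L_H\|d_k\|(\varepsilon_k+\varepsilon_{k+1})
		\le\keg\Delta_k+\eta_k(\varepsilon_k+\varepsilon_{k+1}).
	\end{equation*}
	This is~\eqref{eq:rate}. As $0\le\varrho_k\le\eta_k\le\mu/4$, we have
	\begin{equation*}
		\frac{1}{\mu-\eta_k}\le\frac{4}{3\mu}\le\frac{\sqrt2}{\mu-\sqrt2\varrho_k},
	\end{equation*}
	so~\eqref{eq:LF} holds even without its last term, which is nonnegative.

	Finally, \eqref{eq:rate} gives
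	\begin{equation}\label{eq:recursion}
		\varepsilon_{k+1}\le C\Delta_k+a_k\varepsilon_k,\qquad 0\le a_k\to0,
	\end{equation}
	with $C=2\keg/\mu$ and $a_k=2\eta_k/\mu$. The positive numbers $w_k:=\varepsilon_k+\Delta_{k-1}$ dominate $\varepsilon_k$ and satisfy
	\begin{equation*}
		\frac{w_{k+1}}{w_k}\le a_k+(C+1)\frac{\Delta_k}{\Delta_{k-1}}.
	\end{equation*}
	The right-hand side tends to zero if $\Delta_k\to0$ Q-superlinearly.
\end{proof}

\subsection{Arbitrary relaxation parameters}\label{subsec:c2}

The proof of the theorem is complete, and we add one by-product. Condition~\eqref{eq:c2} involves constants that are rarely known for a black-box function. It can be dropped if only the rate is wanted, because a full step can eventually be rejected only when its length is $\mathcal{O}(\Delta_k)$.

\begin{theorem}\label{thm:anyc2}
	Let Assumptions~\ref{as:problem} and~\ref{as:g}--\ref{as:DM} hold, except that $\nabla^2f$ need only be continuous. If $\Delta_k\to0$ Q-superlinearly, then $x_k\to\xs$ R-superlinearly for every $c_2>0$.
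\end{theorem}

\begin{proof}
	The radii are square-summable, and Lemmas~\ref{lem:step}, \ref{lem:error} and~\ref{lem:global} use neither $L_H$ nor~\eqref{eq:c2}. So the first inequality in~\eqref{eq:deltasmall} still gives $\delta_k\to0$. Let $k$ be so large that $\delta_k\le\min\{\sigma,\mu/2\}$. Inserting $\|d_k\|\le\varepsilon_k+\|x_k+d_k-\xs\|$ into~\eqref{eq:error} yields
	\begin{equation*}
		\|x_k+d_k-\xs\|\le\frac{2}{\mu}(\keg\Delta_k+\delta_k\varepsilon_k).
	\end{equation*}
	If $t_k<1$, then the left-hand side of~\eqref{eq:step} is positive at $t=1$, and so $\|d_k\|\le2\keg\Delta_k/\sigma$. Thus, whether or not $t_k=1$,
	\begin{equation*}
		\varepsilon_{k+1}\le\|x_k+d_k-\xs\|+(1-t_k)\|d_k\|
		\le2\keg\left(\frac1\mu+\frac1\sigma\right)\Delta_k+\frac{2\delta_k}{\mu}\varepsilon_k.
	\end{equation*}
	This has the form~\eqref{eq:recursion}, and we conclude as before.
\end{proof}

\section{Discussions and conclusions}\label{sec:discussion}

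\subsection{The recursion can be an equality}

Take $f(x)=\frac{\mu}{2}\|x\|^2$, $h=0$, $H_k=\mu I$, $x_0=0$ and $\epsilon=0$, with strictly decreasing square-summable radii. Forward differences give $g_k=\mu x_k+\frac{\mu}{2}\Delta_k\mathbf{1}$, where $\mathbf{1}$ is the vector of ones. We may take $\keg=\mu\sqrt n/2$ and $L_H=0$, so that $\delta_k=\eta_k=0$. Under~\eqref{eq:c2}, every step is a full step, and $x_{k+1}=-\frac12\Delta_k\mathbf{1}$. Hence $\varepsilon_{k+1}=\keg\Delta_k/\mu$, which is equality in~\eqref{eq:rate}. The limiting coefficient $\keg/\mu$ of $\Delta_k$ therefore cannot be lowered.

\subsection{Comparison with the original proof}

The proof of~\cite[Theorem~4.4]{LF} rests on five lemmas of that paper, namely 2.4, 2.5, 3.2, 4.2 and~4.3, and on~\cite[Theorem~3.4]{LSS}. We retain two of its routine steps: the summation in Lemma~\ref{lem:global} and, up to a weight, the majorant $w_k$. The savings occur in two places.

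The first is the line search. In~\cite{LF}, the lower bound on $t_k$ and the acceptance of unit steps come from two different expansions of $F$, the second with a cubic remainder. Here both are instances of the criterion $t\delta_k\le\sigma$, which produces the same threshold~\eqref{eq:c2}.

The second is the rate. The subgradient in Lemma~\ref{lem:error} also appears in~\cite[Lemma~2.5]{LF}. There, $\nabla f(x_k+d_k)-\nabla f(x_k)$ and $H_kd_k$ are bounded separately, so their cancellation is lost and the estimate serves only the global analysis. The rate must then be recovered by comparison with the exact proximal Newton step. Keeping the two terms together, as Dennis and Mor\'e do, lets one estimate give both convergence and the rate.

\subsection{Conclusions}

The superlinear convergence theorem for ZOPN follows from~\eqref{eq:step} and~\eqref{eq:error}, used once with $\delta_k$ bounded and once with $\delta_k\to0$. The resulting recursion is sharper than the original one. The lower bound on $c_2$ and the Lipschitz continuity of the Hessian serve only to obtain unit steps and explicit constants; R-superlinear convergence holds without them.

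\end{document}
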